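# Binary Encodings of Intensional Constraints: Two Dichotomies for Arc Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Arc consistency in the dual or double encoding of a non-binary Constraint Satisfaction Problem (CSP) is stronger than generalized arc consistency, but these encodings list the allowed tuples of every constraint. We determine when the lists can be avoided, for constraints of unbounded arity written as conjunctions over a fixed finite language $\Gamma$ that has a finite domain and includes equality. Deciding whether a given tuple survives arc consistency is in P if $\Gamma$ has an edge polymorphism, and is EXPTIME-complete otherwise. Deciding whether arc consistency wipes out a domain is in P if $\Gamma$ has a weak near-unanimity polymorphism, and is EXPTIME-complete otherwise. Neither separation rests on a complexity assumption. In the hard cases, time exponential in the arity is necessary even for a constant number of constraints. Detecting a wipe-out is also EXPTIME-complete for clauses, for linear inequalities over 0/1 variables, and for all-different constraints.

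## 1. Introduction

The dual encoding turns every constraint of a CSP into a variable whose values are the allowed tuples. Samaras and Stergiou (2005) showed that arc consistency (AC) can be enforced on it in time $O(e^3d^k)$, for $e$ constraints of arity $k$ over $d$ values. They also showed that the extra pruning can save orders of magnitude in search, even when the constraints are specified intensionally. The obstacle they met was the factor $d^k$: in their frequency assignment experiments, the table of one constraint of arity 8 exhausted the memory.

The same factor appears in generalized arc consistency, where specialized propagators often remove it. One may hope for similar propagators for the dual encoding, which would manipulate the dual domains symbolically. We settle this for constraints of any arity that are conjunctions over a fixed finite language $\Gamma$ with equality. Our results are the following.

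- Deciding whether a tuple survives AC in the dual encoding is in P if $\Gamma$ has an edge polymorphism, and is EXPTIME-complete otherwise (Theorem 3.1).

- To backtrack, a solver only needs to know whether AC fails. This is in P if $\Gamma$ has a weak near-unanimity polymorphism, and is EXPTIME-complete otherwise (Theorem 4.1). The positive half is our main result. Its special case of a single constraint is the tractability theorem of Bulatov (2017) and Zhuk (2020), which we use as a subroutine.

- In the hard cases of both theorems, every algorithm needs worst-case time $2^{\varepsilon k}$ for some $\varepsilon>0$ depending on $\Gamma$, even on a constant number of constraints.

- Deciding failure is EXPTIME-complete for clauses, for 0/1 linear inequalities, and for all-different constraints (Corollary 4.1), although each has a polynomial propagator for generalized arc consistency.

Section 2 fixes the notation. Section 3 treats survival. Section 4 proves the hardness of failure and gives the algorithm for the remaining languages. Section 5 develops the algebra that Section 6 uses to prove this algorithm correct. Related work is covered in Section 7, and Section 8 concludes.

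## 2. Background

### 2.1 Basic Definitions

A *language* $\Gamma$ is a finite set of relations on a finite set $D$, including equality. A *$\Gamma$-constraint* $c$ consists of a nonempty set of variables $vars(c)$ and a conjunction of $\Gamma$-atoms on these variables. Its set of satisfying tuples is $rel(c)$. A *$\Gamma$-CSP* is a list of $\Gamma$-constraints, and its size is the length of this description.

We write $R[S]$ for the projection of a relation $R$ on a set of variables $S$, and $h_S$ for the restriction of an assignment $h$.

A variable that occurs in only one constraint is *private*. We may write constraints as primitive positive (pp) formulas, that is, existentially quantified conjunctions, by turning the quantified variables into private ones.

### 2.2 The Dual and Double Encodings

The dual encoding (Dechter & Pearl, 1989) has a variable with domain $rel(c)$ for each constraint $c$. Tuples of intersecting constraints must agree on the common variables.

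**Definition 2.1** A family of sets $F_c\subseteq rel(c)$ is *consistent* if $F_c[S]=F_{c'}[S]$ whenever $S=vars(c)\cap vars(c')$ is nonempty. The union of all consistent families is the *closure*. A tuple *survives* if it is in the closure, and AC *fails* if some member of the closure is empty.

The closure is what AC leaves in the dual domains. The double encoding (Stergiou & Walsh, 1999) also keeps the original variables. AC leaves the same dual domains there, so all our results hold for both encodings.

The problem Survival($\Gamma$) asks whether a given tuple of a $\Gamma$-CSP survives. The problem Failure($\Gamma$) asks whether AC fails. Both are in EXPTIME, since the tables can be written out.

### 2.3 Polymorphisms

A *polymorphism* of $\Gamma$ is an operation that preserves its relations. A nonempty relation preserved by all polymorphisms is pp-definable (Geiger, 1968). We need three kinds of operation.

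- A *weak near-unanimity* (WNU) operation has arity at least 2 and satisfies $w(y,x,\dots,x)=w(x,y,\dots,x)=\dots=w(x,\dots,x,y)$.
- A *Maltsev* operation satisfies $m(x,x,y)=m(y,x,x)=y$.
- An *$\ell$-edge* operation, $\ell\ge2$, has arity $\ell+1$. It returns $y$ on $(x,x,y,\dots,y)$, on $(x,y,x,y,\dots,y)$, and on every tuple of $y$'s with one $x$ in a position after the third. A Maltsev operation is a 2-edge operation up to the order of its arguments.

If $\Gamma$ has a WNU polymorphism, satisfiability of conjunctions over $\Gamma$ is in P (Bulatov, 2017; Zhuk, 2020).

We use standard notions of universal algebra. A *polynomial* is a term operation with some arguments fixed to constants. A relation is *subdirect* if it projects onto each factor. A subdirect binary relation is *linked* if it is connected as a bipartite graph. For a subdirect subalgebra of a product of two algebras, connectivity defines a *link congruence* on each factor.

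## 3. Deciding Survival

**Theorem 3.1** Survival($\Gamma$) is in P if $\Gamma$ has an edge polymorphism, and is EXPTIME-complete otherwise.

### 3.1 Languages with an Edge Polymorphism

We use the following results of Berman et al. (2010) and Idziak et al. (2010). Let $R\subseteq D^n$ be preserved by a fixed $\ell$-edge operation. Its *signature* has two parts. The first is its projections on fewer than $\ell$ coordinates. The second is the set of triples $(i,a,b)$, with $(a,b)$ in a certain fixed set of pairs, such that two tuples of $R$ agree before position $i$ and have the values $a,b$ there.

A *representation* of $R$ is a subset with the same signature, and it can be thinned to polynomial size. Every representation generates $R$. From a representation of $R$, one can compute in polynomial time a representation of its conjunction with an invariant atom of bounded arity.

**Proposition 3.1** If $\Gamma$ has an edge polymorphism, representations of the closure of a $\Gamma$-CSP can be computed in polynomial time. Hence one can decide in polynomial time whether a partial assignment extends to a surviving tuple of a given constraint.

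**Proof:** The product of two representations represents the product. Truncation to a prefix of the coordinates represents the projection on that prefix. We obtain a representation of each $rel(c)$ by adding its atoms one at a time.

To revise $F_c$ against $F_{c'}$, form $F_c\times F_{c'}$, equate the two copies of each common variable in turn, and truncate. Since representations generate, a revision changes $F_c$ exactly when it shrinks the signature. This happens polynomially often. A partial assignment is tested by adding singleton atoms, which edge operations preserve. □

### 3.2 All Other Languages

Fix an EXPTIME-complete set $L\in\mathrm{DTIME}(2^{O(n)})$ that is not decidable in time $O(2^n)$. One exists by padding and the time hierarchy theorem. Call a problem *strongly hard* if $L$ or its complement reduces to it in polynomial time, with inputs of length $n$ mapped to CSPs with $O(1)$ constraints, $O(n)$ variables and $O(n)$ atoms. Such a problem is EXPTIME-hard, and for some $\varepsilon>0$ these instances cannot be decided in time $O(2^{\varepsilon k})$.

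**Proposition 3.2** If $\Gamma$ has no edge polymorphism, Survival($\Gamma$) is strongly hard.

**Proof:** *Rules.* An alternating machine accepts $L$ in linear space (Chandra, Kozen, & Stockmeyer, 1981). Write a configuration as a string $\sigma$ of $O(n)$ bits, with one bit per state and one bit per cell and symbol. The tape is circular and is listed starting at the head. A transition is then a *move*: it complements some fixed bits and permutes the positions.

A *rule* consists of two guard positions, for a state and a scanned symbol, and a list of moves. Existential states have one rule per transition. Universal states have one rule per symbol, listing all transitions. Accepting states have rules with no moves. The number of rules is constant.

Let $W$ be the least set of strings that contains $\sigma$ whenever some rule has both guard bits equal to 1 in $\sigma$ and all its moves take $\sigma$ into $W$. The input is accepted iff the initial configuration is in $W$.

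*A switch.* By Barto (2018), the polymorphism algebra of a finite language without an edge polymorphism generates a variety that is not congruence modular. Let $G\subseteq D^{D^4}$ be the free algebra of this variety on $g_1,\dots,g_4$. Define the congruences
$$\beta=\mathrm{Cg}\{(g_1,g_2),(g_3,g_4)\},\quad \gamma=\mathrm{Cg}\{(g_1,g_3),(g_2,g_4)\},\quad \alpha=\mathrm{Cg}(g_1,g_2)\vee(\beta\wedge\gamma).$$
By Day (1969), $(g_3,g_4)\notin\alpha$. All these relations are pp-definable, so we may use variables over $G$, each standing for a block of variables over $D$. Put
$$Sw(p,y,y')\iff\exists u,u'\;(u\,\beta\,p\ \wedge\ u\,\alpha\,u'\ \wedge\ u\,\gamma\,y\ \wedge\ u'\,\gamma\,y').$$
Since $\beta\wedge\gamma\le\alpha\le\beta$, each relation $Sw(p,\cdot,\cdot)$ is symmetric and transitive. The set
$$Y=\{y: Sw(g_3,y,y)\wedge Sw(g_1,y,g_3)\}$$
contains $g_3$ and $g_4$. On $Y$, the relation $Sw(g_1,\cdot,\cdot)$ is full and $Sw(g_3,\cdot,\cdot)$ is an equivalence, which we write $\equiv$. Moreover $g_3\not\equiv g_4$, since witnesses would satisfy $g_3\,\alpha\,u\,\alpha\,u'\,\alpha\,g_4$.

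*The CSP.* The main constraint $c_0$ has a pair of parameter variables $z$, a list $x$ of control variables $x_i^0,x_i^1$ for the bit positions $i$, and terminals $y,y'$. A string $\sigma$ is encoded by $x_i^{\sigma_i}=g_3$ and $x_i^{1-\sigma_i}=g_1$. For each move $\mu$ there is a reordering $\mu(x)$ of $x$ that encodes $\mu(\sigma)$ whenever $x$ encodes $\sigma$.

For each rule, $c_0$ has a path from $y$ to $y'$ through new variables. The path has one edge for each guard position $i$, and its ends $s,s'$ must satisfy $Sw(x_i^1,s,s')$. It also has *two consecutive* edges for each move. We refer to these as *calls*, and they carry no atom. Every path variable must satisfy the formula for $Y$, with $z$ in place of $(g_1,g_3)$.

For each call, with move $\mu$ and ends $s,s'$, take three new lists $u,v,w$. Add the equalities $u=(z,\mu(x),s,s')$ and $w=(z,x,y,y')$ to $c_0$. Add two further constraints, $u=v$ and $v=w$. Finally, add a query constraint with no atoms on a new list $u_0$, and add $u_0=(z,x,y,y')$ to $c_0$. A set $F\subseteq rel(c_0)$ is part of a consistent family exactly when
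$$F[z,\mu(x),s,s']=F[z,x,y,y']\quad\text{for every call.}\tag{1}$$

Let $\langle\sigma,a,b\rangle$ denote the list consisting of $(g_1,g_3)$, the encoding of $\sigma$, and $a,b$. We claim that $\langle\sigma,g_3,g_4\rangle$ survives in the query constraint iff $\sigma\notin W$.

If $\sigma\in W$, every surviving $\langle\sigma,a,b\rangle$ has $a\equiv b$. To see this, use induction on the derivation of $\sigma$ and consider the path of the last rule applied. Its guard edges have equivalent ends because of the switches. Its calls have equivalent ends by (1) and the induction hypothesis.

Conversely, let $F$ consist of the tuples of $rel(c_0)$ in which $z=(g_1,g_3)$, the list $x$ encodes some $\sigma$, and every call with $\mu(\sigma)\in W$ has equivalent ends. Let
$$T=\{\langle\sigma,a,b\rangle: a,b\in Y,\text{ and }a\equiv b\text{ if }\sigma\in W\}.$$
Both sides of (1) are contained in $T$. We show that both equal $T$. Take $\langle\sigma,a,b\rangle\in T$.

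For the right side, if $a\equiv b$, give every inner path variable the value $a$. Otherwise $\sigma\notin W$, so each path has a guard edge whose bit is 0 or a call with $\mu(\sigma)\notin W$. Use $a$ before that edge and $b$ after it.

For the left side, let $x$ encode $\mu^{-1}(\sigma)$. One end of the call is the middle variable of its pair of calls. Give that variable its required value, and give all other path variables the value required at the other end. The two calls of the pair then have ends $a,b$ in some order, and all other edges have equal ends.

Thus $F$ satisfies (1) and all of $T$ survives, which proves the claim. □

Propositions 3.1 and 3.2 prove Theorem 3.1.

## 4. Deciding Failure

**Theorem 4.1** Failure($\Gamma$) is in P if $\Gamma$ has a WNU polymorphism, and is EXPTIME-complete otherwise.

**Example 4.1** For 2-clauses and for ternary linear equations over a finite field, both problems are in P. For 3-clauses, both are EXPTIME-complete. Horn 3-clauses have a WNU polymorphism but no edge polymorphism. For them, failure can be decided in polynomial time although survival cannot.

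A homomorphism between two languages with the same relation symbols maps consistent families to consistent families. Failure is therefore invariant under homomorphic equivalence.

### 4.1 Hard Cases

**Proposition 4.1** If $\Gamma$ has no WNU polymorphism, Failure($\Gamma$) is strongly hard.

**Proof:** First consider the language $\Gamma_3$ of all Boolean relations of arity at most 3. Apply Proposition 3.2 to it, and let $\tau=\langle\sigma,g_3,g_4\rangle$ be the queried tuple. Extend the query constraint by a variable $v$ that is 1 iff $u_0=\tau$. Add the three constraints $v\ne v'$, $v'\ne v''$ and $v''\ne v$.

In a consistent family the values of $v$ are closed under complement, so AC fails if $\tau$ does not survive in the original CSP. If $\tau$ does survive, the family constructed above contains both $\tau$ and $\langle\sigma,g_3,g_3\rangle$. It then extends to the new constraints, so AC does not fail.

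If $\Gamma$ has no WNU polymorphism, then $\Gamma_3$ is homomorphically equivalent to a language on some $D^j$ whose relations are pp-definable in $\Gamma$ (Maróti & McKenzie, 2008; Barto, Opršal, & Pinsker, 2018). Replace variables by blocks and atoms by their definitions. This preserves failure and the number of constraints, and multiplies the numbers of variables and atoms by a constant. □

**Corollary 4.1** Deciding whether AC fails in the dual encoding is EXPTIME-complete for CSPs made of clauses, for CSPs made of linear inequalities over 0/1 variables, and for CSPs made of all-different constraints with at most three values per variable.

**Proof:** Take a $\Gamma_3$-CSP and write each constraint $c$ as a conjunction of clauses with at most three literals. Replace $c$ by these clauses, as separate constraints, together with a constraint that allows every tuple on $vars(c)$. A consistent family for the old CSP gives one for the new CSP by projection. Conversely, in a consistent family for the new CSP, the tuples on $vars(c)$ satisfy all clauses of $c$. So failure is preserved.

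The constraint allowing every tuple can be a clause with an additional private variable, and clauses are linear inequalities.

For all-different, give each Boolean variable its own two values. An all-different constraint on such variables allows every tuple. A clause becomes an all-different constraint on its variables and one private variable, whose domain consists of the values that falsify the literals. □

### 4.2 An Algorithm for WNU Languages

Suppose that $\Gamma$ has a WNU polymorphism. After passing to the core of $\Gamma$, we may assume that this polymorphism is idempotent. Its clone contains the clone of a *minimal Taylor algebra* $\mathbf A$ (Barto et al., 2024). We assume $|A|\ge2$, the other case being trivial.

Let $\rho\ge3$ bound the arities in $\Gamma$, and call a set of at most $\rho$ variables *small*. Add to $\Gamma$ all relations of arity at most $\rho$ that are invariant under $\mathbf A$. The enlarged language still has a WNU polymorphism and contains all singletons. Small projections of constraints can therefore be computed in polynomial time.

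Let $\mathcal M$ be the variety generated by all algebras $(U,m)$ with $|U|\le|A|$ and $m$ Maltsev. For a finite set $X$, its free algebra $M(X)$ is finite and contains $X$. For $R\subseteq\prod_xD_x$, let $\widehat R$ be the subalgebra of $\prod_xM(D_x)$ generated by $R$.

An operation $f$ on $X$ *lifts* to $M(X)$: extend it to a homomorphism in its first argument, then in its second, and so on. If a map $X\to X'$ commutes with $f$, the induced map $M(X)\to M(X')$ commutes with the lifts, by uniqueness of homomorphic extensions. Since $\widehat R$ is the image of $M(R)$ under the maps induced by the projections, we obtain:
$$\text{if } f \text{ preserves } R,\text{ then its lift preserves }\widehat R.\tag{2}$$

Write $R_c=rel(c)$. The *relaxation* $\widehat P$ of a $\Gamma$-CSP $P$ has domain $M(A)$. It replaces each constraint $c$ by the conjunction of the relations $\widehat{R_c[S]}$ over all small $S\subseteq vars(c)$. These come from a fixed language with a Maltsev polymorphism, so Proposition 3.1 applies to $\widehat P$.

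> **function** $DualFailure(P)$
> 1: **repeat**
> 2: &emsp; compute $R_c[S]$ for each $c$ and each small $S\subseteq vars(c)$
> 3: &emsp; **if** some $R_c$ is empty **return** FAILURE
> 4: &emsp; compute representations of the closure $(F_c)$ of $\widehat P$
> 5: &emsp; **for** each $c$ and each small $S\subseteq vars(c)$
> 6: &emsp;&emsp; add to $c$ the atom $F_c[S]\cap\bigcap_{c':\,S\subseteq vars(c')}R_{c'}[S]$ on $S$
> 7: **until** every added atom equals the corresponding $R_c[S]$ of line 2
> 8: **return** NO FAILURE

Figure 1: Deciding failure without building the dual encoding.

**Proposition 4.2** $DualFailure$ runs in polynomial time. If it returns FAILURE, then AC fails on $P$.

**Proof:** The closure of $\widehat P$ is obtained from its atoms by finitely many conjunctions and projections. By (2), it is preserved by the lifted operations of $\mathbf A$. The atoms of line 6 are therefore invariant under $\mathbf A$ and belong to the language. Each iteration but the last removes a tuple from a small projection, so there are polynomially many iterations.

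The closure of $P$ is a consistent family of $\widehat P$, and it satisfies every added atom. It therefore never changes, and an empty $R_c$ implies failure. □

It remains to show that the answer NO FAILURE is correct.

## 5. Stable Subalgebras

In this section an *algebra* is a nonempty finite member of the variety generated by $\mathbf A$.

A subalgebra $B$ *$j$-absorbs* $C$ if some $j$-ary term takes a value in $B$ whenever all its arguments are in $C$ and at most one is outside $B$. A 2-absorbing subalgebra is also 3-absorbing. We call $C$ *absorption-free* if it has no proper 3-absorbing subalgebra. By idempotence, this property is preserved by finite products. We use three known facts.

- **(A1)** For finitely many algebras there is one ternary term $t$ that witnesses all their 3-absorptions, and such that $t(x,x,y)$ witnesses all their 2-absorptions (Barto et al., 2024, Theorem 5.23, applied to their product).
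- **(A2)** If a proper subdirect subalgebra of $C\times C'$ is linked, then $C$ has a proper 2-absorbing subalgebra or $C'$ has a proper 3-absorbing one. This is the absorption theorem of Barto and Kozik (2012) as refined by Zhuk; see Brady (2022, Section 3.3).
- **(A3)** If $Q$ is *abelian*, meaning that the diagonal is a congruence class of $Q^2$, then $Q$ is affine (Hobby & McKenzie, 1988; Barto, Kozik, & Stanovský, 2015). In particular, $Q$ has an abelian group structure for which subtraction is a homomorphism $Q^2\to Q$, and every subalgebra is a congruence class.

By (A2), a subdirect subalgebra of a product of two simple absorption-free algebras is either the whole product or the graph of a bijection.

### 5.1 Intersections

**Definition 5.1** A *factor map* of $B$ is a homomorphism $\varphi$ onto a simple absorption-free algebra $Q$ with $|Q|\ge2$. A *step* leads from $B$ either to a proper 3-absorbing subalgebra (an *absorbing step*) or to a class of a factor map (a *factor step*). A subalgebra is *stable* in $C$ if it is reached from $C$ by a chain of zero or more steps. An element is stable if its singleton is. A *layer* of $C$ is a pair $(B,\varphi)$, where $B$ is stable and $\varphi$ is a factor map of $B$. A layer or a factor step is *affine* if $Q$ is abelian.

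Every algebra with at least two elements admits a step, since an absorption-free one can be factored by a maximal congruence. So every stable subalgebra contains a stable element.

**Proposition 5.1** Let $X,Y$ be stable in $C$, with $X\cap Y\neq\emptyset$. For every factor map $\varphi:Y\to Q$, the set $\varphi(X\cap Y)$ is a singleton or $Q$. Moreover, $X\cap Y$ is stable in $X$, and hence in $C$.

**Proof:** Use induction on the total length of the two chains. The case $X=C$ is trivial. Otherwise let $X^-$ precede $X$, and put $Z=X^-\cap Y$. By induction we may assume $\varphi(Z)=Q$.

If $X$ absorbs $X^-$, then $\varphi(X\cap Y)$ absorbs $Q$ and so equals $Q$. Suppose instead that $X$ is a class of $\psi:X^-\to Q'$. By induction, $\psi(Z)$ is a singleton or $Q'$. In the first case $X\cap Y=Z$. In the second, $(\varphi,\psi)(Z)$ is a bijection or all of $Q\times Q'$. This gives the first statement.

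It follows that intersecting the chain of $Y$ with $X$ turns each step into an equality or a step of the same kind, with the same quotient for factor steps. □

Call a homomorphism into $C$ *dense* if its image contains every stable element of $C$. Under a dense homomorphism, each step of a chain pulls back to an equality or a step of the same kind, because every stable subalgebra meets the image. Stable subalgebras therefore pull back to stable subalgebras, and layers to layers.

An assignment is *stable* if each of its values is stable in its domain. A *box* is a product of stable subalgebras of the domains.

**Proposition 5.2** A surjective homomorphism $f:C\to C'$ maps stable elements to stable elements. Consequently, a box that meets a subdirect subalgebra $R$ of a product contains a stable assignment belonging to $R$.

**Proof:** First, a 2-absorbing subalgebra $N$ of $C$ meets every stable subalgebra. Indeed, suppose that $n\in N\cap B$. If $B'$ absorbs $B$ and $b\in B'$, then $t(b,b,n)\in B'\cap N$ by (A1). Also, $N\cap B$ absorbs $B$, so it meets every class of a factor map of $B$.

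Now use induction on $|C|$. Let $r$ be stable and $|C|>1$. If $C'$ has a proper 2-absorbing subalgebra $N'$, then $r\in f^{-1}(N')$ by the above. It is stable there by Proposition 5.1, and induction applies.

Otherwise let $X$ be the first step towards $r$. By induction it suffices to show that $f(X)$ is stable. This is clear for an absorbing step. If $X$ is a class of $\varphi:C\to Q$, consider $(f,\varphi)(C)\le C'\times Q$. If it is linked, it is the whole product by (A2), and $f(X)=C'$. If not, simplicity of $Q$ makes it the graph of a factor map of $C'$, and $f(X)$ is a class.

For the last statement, the intersection of the box with $R$ is stable in $R$. Take a stable element of it and apply the projections. □

**Proposition 5.3** Let $X_1,\dots,X_m$ be stable in $C$ with a common element. Let $X_1'$ be reached from $X_1$ by a step that is not affine. If $X_1'$ meets each $X_i$, then it meets $\bigcap_iX_i$.

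**Proof:** Suppose not. Move $X_2,\dots,X_m$ back along their chains for as long as the total intersection with $X_1'$ stays empty, and discard those that reach $C$. At least two remain, say $X_2$ and $X_3$.

Let $Z$ be the intersection of $X_1$, the predecessors of $X_2$ and $X_3$, and the other remaining sets. Put $Z_1=Z\cap X_1'$, $Z_2=Z\cap X_2$ and $Z_3=Z\cap X_3$. These meet pairwise and have no common element. By Proposition 5.1, each is reached from $Z$ by a step of its original kind.

If all three steps are absorbing, apply the term of (A1) to elements of the three pairwise intersections. The result is a common element, a contradiction.

Suppose that $Z_i$ is absorbing and $Z_j$ is a class of $\varphi:Z\to Q$. The third set $Z_l$ meets both $Z_j$ and its complement, so $\varphi(Z_l)=Q$. Since $Z_i\cap Z_l$ absorbs $Z_l$, it also maps onto $Q$ and meets $Z_j$. This is again a contradiction.

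So all three are factor steps. The image $T\le Q_1\times Q_2\times Q_3$ of $Z$ omits a triple, although each pair from that triple extends to $T$. Hence no binary projection of $T$ is a bijection, and all are full. By (A2), $T$ is not linked as a relation between one factor and the product of the other two. So any two coordinates determine the third. Then $T$ is the graph of a homomorphism $Q_1\times Q_2\to Q_3$ whose classes are graphs of isomorphisms. Thus $Q_1$ is abelian, contrary to the assumption. □

### 5.2 Affine Layers

Fix an affine layer $(B,\varphi)$ of an algebra $C$, with quotient $Q$. A pair $(u,v)$ *crosses* if $u,v\in B$ and $\varphi(u)\ne\varphi(v)$.

**Proposition 5.4** Let $F\le E\times C\times C$ be subdirect, and suppose that $(s,u,v)\in F$ implies $(s,u,u)\in F$. Let $Y$ be stable in $E$, with $F\cap(Y\times B\times B)\neq\emptyset$. If $(u,v)$ crosses for some $(s,u,v)\in F$, then it does so for some such triple with $s\in Y$.

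**Proof:** Let $E=Y_0,Y_1,\dots$ be the chain of $Y$. The sets $F_j=F\cap(Y_j\times B\times B)$ are stable in $F$. Put $\Delta(s,u,v)=\varphi(u)-\varphi(v)$. The subalgebra $\Delta(F_0)$ has at least two elements, so it is $Q$ by (A3).

Assume $\Delta(F_j)=Q$. If the next step is absorbing, $\Delta(F_{j+1})$ absorbs $Q$ and equals it. If it is a factor step with map $\psi$, then by Proposition 5.1 $\psi(s)$ takes either one value or all values on $F_j$. In the first case $F_{j+1}=F_j$. In the second, the pairs $(\psi(s),\Delta(s,u,v))$ do not form a bijection, because of the triples $(s,u,u)$. They therefore form the whole product. In all cases $\Delta(F_{j+1})=Q$. □

**Proposition 5.5** Let $T\le E\times C$ be subdirect and let $Y$ be stable in $E$, with $T\cap(Y\times B)\neq\emptyset$. If no element of $Y$ has two neighbours that cross, then the link congruence on $C$ contains no crossing pair.

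**Proof:** Apply Proposition 5.4 to $\{(s,u,v):(s,u),(s,v)\in T\}$. It shows that the relation $T_1$ of having a common neighbour contains no crossing pair. Then $T_1$ satisfies the hypothesis with $E=C$ and $Y=B$. So $T_1\circ T_1$ contains no crossing pair either. Repeat until the transitive closure is reached. □

The next proof uses tame congruence theory (Hobby & McKenzie, 1988, Theorems 2.8 and 9.6, Lemmas 2.13, 4.15 and 4.20). Let $\alpha\prec\theta$ be a covering pair of congruences of $C$. There is a *minimal set* $U$, the image of an idempotent unary polynomial, with the following two properties.

- Every pair in $\theta\setminus\alpha$ is mapped to a pair outside $\alpha$ by some polynomial with image $U$.
- Every unary polynomial mapping $U$ into itself either permutes $U$ or *collapses*, that is, maps $\theta|_U$ into $\alpha$.

The *body* of $U$ is the union of the $\theta|_U$-classes that are not $\alpha|_U$-classes. The rest is the *tail*. Polynomial permutations of $U$ preserve both. Since $C$ is a Taylor algebra, one of the following holds.

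- **Type 2.** $U$ is closed under a polynomial $m$ with $m(x,x,y)=m(y,x,x)=y$ for $x$ in the body and $y\in U$. For $u,v$ in the body, $m(\cdot,u,v)$ permutes $U$.
- **Types 3–5.** The body is one $\theta|_U$-class, made of two $\alpha|_U$-classes $O$ and $\{1\}$. The set $U$ is closed under a polynomial $\wedge$ with $x\wedge1=1\wedge x=x\wedge x=x$ on $U$.

**Proposition 5.6** Let $(r,r')$ cross, and let $\delta$ be a congruence of $C$ with no crossing pair. There are a set $U\subseteq C$, a polynomial that restricts to a Maltsev operation on $U$, and a unary polynomial $g:C\to U$ with $(g(r),g(r'))\notin\delta$.

**Proof:** We may enlarge $\delta$ until it is maximal among congruences with no crossing pair. By finiteness, $(r,r')$ has a polynomial image $(a,b)\notin\delta$ that is *recurrent*: every polynomial image of $(a,b)$ outside $\delta$ can be mapped back to $(a,b)$ by a polynomial.

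Put $\theta=\delta\vee\mathrm{Cg}(a,b)$ and choose $\delta\le\alpha\prec\theta$. Then $(a,b)\notin\alpha$. Let $U$ be a minimal set. After replacing $(a,b)$ by a polynomial image, which is again recurrent, we have $a,b\in U$ and $(a,b)\in\theta\setminus\alpha$. This provides $g$. It remains to find the Maltsev polynomial. Fix a stable element $o\in B$.

*Step 1.* Let $T$ consist of the pairs $(u,v)$ such that $u\,\delta\,q(a)$ and $v\,\delta\,q(b)$ for some polynomial $q$. This is a reflexive subalgebra of $C^2$. It contains a crossing pair. Otherwise Proposition 5.5, with $Y=B$, would show that its link congruence contradicts the maximality of $\delta$.

*Step 2. No polynomial $n$ with $n(a)=n(b)=a$ fixes an element $t\in U\setminus\{a\}$.* Suppose that one does. Consider
$$F=\{((q(t),q(a)),u,v): q\text{ a unary polynomial},\ u\,\delta\,q(a),\ v\,\delta\,q(b)\}.$$
Let $E$ be its first projection. The singleton $\{(o,o)\}$ is stable in $E$. Replacing $q$ by $q\circ n$ shows that $(s,u,v)\in F$ implies $(s,u,u)\in F$. Step 1 and Proposition 5.4 now give a polynomial $q$ with $q(t)=q(a)$ and $(q(a),q(b))\notin\delta$.

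By recurrence, some polynomial into $U$ fixes $a$ and $b$ and sends $t$ to $a$. It neither collapses nor permutes $U$, a contradiction. The same argument applies with $a$ and $b$ exchanged.

*Step 3. The tail is empty.* It suffices to find a polynomial $n$ with $n(a)=n(b)=a$ that maps the tail into itself. If the tail were nonempty, a power of $n$ would contradict Step 2.

In types 3–5 we may assume $a\in O$ and $b=1$. Take $n(x)=x\wedge a$, which is $\theta$-related to $x$.

In type 2 take $n(x)=m(x,x,a)$. Suppose that $t$ is in the tail and $a'=n(t)$ is in the body. Put $p(x)=m(t,x,a)$ and $\pi(x)=m(x,a',a)$. The map $\pi$ is a permutation, and $p$ collapses because $p(a)=t$. So $p'=\pi^{-1}\circ p\circ p$ collapses, fixes $t$, and sends $a$ into the body. The polynomial $m(x,p'(x),a)$ therefore keeps $a$ and $b$ apart modulo $\alpha$, and is a permutation. But it sends $t$ to $a'$, which is impossible.

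This proves Step 3 and finishes the proof in type 2.

*Step 4. Types 3–5.* Now $U=O\cup\{b\}$ with $a\in O$. Suppose that no polynomial into $U$ sends $a$ to $b$ and $b$ into $O$. Let $\preceq$ be the transitive closure of $T$. Then, for every polynomial $q$ into $U$,
$$u\preceq v\text{ and }q(u)=b\quad\text{imply}\quad q(v)=b.\tag{3}$$
Apply Proposition 5.4 to $\{((u,w),u,v):(u,v)\in T,\ v\preceq w\}$, with $Y=\{(o,o)\}$. We obtain a crossing pair $(o,v)\in T$ with $v\preceq o$. By recurrence, some polynomial into $U$ sends $o$ into $O$ and $v$ to $b$. This contradicts (3).

So a polynomial permutation of $U$ exchanges the two $\alpha$-classes, and $U=\{a,b\}$. Together with $\wedge$, this permutation generates all operations on $U$, including a Maltsev operation. □

## 6. Correctness of the Algorithm

AC fails only if some finite tree of copies of the constraints is insoluble. We show that all such trees are soluble when $DualFailure$ reaches line 8. The induction requires a more general class of instances.

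### 6.1 Tree Instances

A *tree instance* $I$ is a finite tree with a nonempty set of variables $V_c$ at each node $c$, such that the nodes containing any one variable are connected. Each variable $x$ has a domain $D_x$, a nonempty subalgebra of a finite power of $\mathbf A$. Each node has a subdirect relation $R_c\le\prod_{x\in V_c}D_x$ that is the conjunction of its small projections.

A *relaxed solution* assigns $w_x\in M(D_x)$ to each variable so that $w_S\in\widehat{R_c[S]}$ for all $c$ and all small $S\subseteq V_c$.

**Definition 6.1** A tree instance is *coherent* if

1. $R_c[x,y]=R_{c'}[x,y]$ for adjacent $c,c'$ and all $x,y\in V_c\cap V_{c'}$, and
2. every tuple of every small projection $R_c[S]$ extends to a relaxed solution.

It is *complete* if, for all $c$ and all $x,y\in V_c$, possibly equal, every stable assignment in $R_c[x,y]$ extends to a solution.

If $I$ is complete, its solutions form an algebra $H$ with a dense projection into each domain. The results of Section 5 then apply in $H$ to conditions of the form $h_x\in B$, with $B$ stable in $D_x$.

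**Proposition 6.1** Let $I$ be complete and let $c,c'$ be adjacent. If a box restricts only variables of $V_c\cup V_{c'}$ and contains a solution, then it contains a stable solution.

**Proof:** Suppose that a box $\prod B_y$ contains a solution, and that every variable it restricts shares a node with $x$. If $|B_x|>1$, we show that some step from $B_x$ keeps a solution in the box.

If $B_x$ has a factor map, a suitable class will do. Otherwise, for each restricted $y\ne x$, impose on $(x,y)$ the binary projection from a common node. These constraints form a star, so they define a subdirect relation, and this relation meets the box. By Proposition 5.2 it contains a stable assignment $s$ in the box. By Proposition 5.1, $s_x$ is stable in $B_x$, so some step $B_x'$ contains $s_x$. This step is absorbing. By completeness each pair $(s_x,s_y)$ extends to a solution. Proposition 5.3 now shows that $B_x'$ will do.

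Repeating this reduces $B_x$ to a stable value. Do so first for all $x\in V_c\cap V_{c'}$. Next treat $V_c$ and $V_{c'}$ separately, each time keeping only the restrictions inside that node. Then proceed outwards, treating each node with the values it shares with its treated neighbour held fixed. The chosen tuples agree on shared variables and form a stable solution. □

The *function instance* $I^*$ has the same tree and variables as $I$. The domain $D_x^*\le D_x^{D_x}$ is the algebra of unary polynomials of $D_x$. On each small $S\subseteq V_c$, impose the subalgebra generated by the tuple of identity maps and by the tuples of constant maps with values in $R_c[S]$. Let $R_c^*$ be the conjunction of these constraints.

The relation $R_c^*$ contains the identity and all constant tuples from $R_c$. So its small projections are exactly the imposed subalgebras, and $I^*$ is a tree instance. A solution of $I^*$ is a family of maps that preserves every small projection of $I$.

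If $I$ is coherent, so is $I^*$. Condition 1 is immediate. For condition 2, the tuples that extend to relaxed solutions form a subalgebra by (2). This subalgebra contains the identity, which is a solution. It also contains the constant tuples, since sending values to constant maps turns relaxed solutions of $I$ into relaxed solutions of $I^*$.

**Proposition 6.2** Let $I$ and $I^*$ be complete, and let $c,c'$ be adjacent. Let $z$ be a stable assignment to $S\cup\{y\}\subseteq V_c\cup V_{c'}$, with $y\notin S$, that extends to a relaxed solution. Let $(B,\varphi)$ be an affine layer of $D_y$ with $z_y\in B$. If some solution $r$ has $r_S=z_S$ and $r_y\in B$, then some such solution also has $\varphi(r_y)=\varphi(z_y)$.

**Proof:** Suppose not. By Proposition 5.1, $\varphi(r_y)$ is the same for all such solutions $r$. Apply Proposition 5.5 to $H[S\cup\{y\}]\le H[S]\times H[y]$, with $Y=\{z_S\}$ and the layer restricted to $H[y]$. The link congruence $\delta$ on $H[y]$ has no crossing pair.

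Fix one such $r$, and use completeness to choose $r'\in H$ with $r'_y=z_y$. Pull the layer and $\delta$ back to $H$. The pair $(r,r')$ crosses. Proposition 5.6 gives $U\subseteq H$, a polynomial $m$ that is Maltsev on $U$, and a polynomial $g:H\to U$ with
$$(g(r)_y,\ g(r')_y)\notin\delta.\tag{4}$$
The constants in $g$ and $m$ are solutions. So these polynomials act on each domain, as $g_x$ and $m_x$, and preserve every small projection. Each $(U[x],m_x)$ belongs to $\mathcal M$: as $D_x$ lies in a power of $\mathbf A$, it embeds in a product of Maltsev algebras with at most $|A|$ elements.

Next we move every domain into $H[x]$. Evaluation at a point is a surjective homomorphism $D_x^*\to D_x$. The conditions $f_x(z_x)=z_x$, for $x\in S\cup\{y\}$, therefore define a box in $I^*$, and this box contains the identity. By Proposition 6.1 it contains a stable solution $f$. By Proposition 5.2 all values of $f_x$ are stable in $D_x$, so they lie in $H[x]$.

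Let $\eta_x:M(D_x)\to(U[x],m_x)$ be the homomorphism extending $g_x\circ f_x$. For a small projection $R$, these maps send $R$ into $R\cap\prod_xU[x]$. That set is closed under $m$, so they send $\widehat R$ into $R$. Hence they turn the relaxed solution extending $z$ into a solution $h$.

This solution has $h_S=g(r)_S$ and $h_y=g(r')_y$. So $g(r)_y$ and $g(r')_y$ have a common neighbour in $H[S]$, contradicting (4). □

**Proposition 6.3** Every coherent tree instance is complete.

**Proof:** Use induction on the sum of $|V_c\cap V_{c'}|$ over the edges, for all coherent instances at once. If the sum is 0 the claim is clear. Otherwise it suffices to treat nodes that share a variable with a neighbour. Doing so produces a solution, and the remaining nodes can be reassigned freely.

Let $c$ share $x$ with a neighbour $c'$. Rename $x$ as $x'$ throughout the $c'$ side of this edge. The resulting instance $J$ is coherent. By induction, both $J$ and $J^*$ are complete.

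Take a stable assignment in $R_c[y_1,y_2]$. By Proposition 5.2, extend it to a stable $z\in R_c[y_1,y_2,x]$, and put $z_{x'}=z_x$. By coherence of the original instance, $z$ extends to a relaxed solution of $J$. It suffices to extend $z$ to a solution of $J$.

Process $y_1,y_2,x,x'$ in this order, skipping repetitions. For each variable $y$, follow a chain from $D_y$ to $\{z_y\}$. We maintain a solution of $J$ that agrees with $z$ on the earlier variables and has its $y$-value in the current subalgebra $B$. Consider the next step, to $B'$.

If the step is affine, apply Proposition 6.2. If it is not affine and $y\ne x'$, all variables involved lie in $V_c$, so completeness of $J$ and Proposition 5.3 apply.

Finally, suppose that the step is not affine and $y=x'$. By Proposition 6.1 we may take the current solution $h$ to be stable. Let $K$ be the set of variables that $c$ and $c'$ share in $J$. For $v\in K$, coherence of the original instance gives
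$$(h_v,z_{x'})=(h_v,h_x)\in R_c[v,x]=R_{c'}[v,x'].$$
By completeness, each of these assignments to $(v,x')$ extends to a solution of $J$. Proposition 5.3 therefore gives a solution $h'$ with $h'_K=h_K$ and $h'_{x'}\in B'$. Use $h$ on the $c$ side of the edge and $h'$ on the $c'$ side. □

### 6.2 Proof of Theorem 4.1

By Propositions 4.1 and 4.2, only the answer NO FAILURE remains to be justified. Suppose that line 8 is reached, and consider the final constraints. They are nonempty, they agree on common small projections, and every tuple of a small projection extends to a surviving tuple of $\widehat P$.

Fix a constraint $c$ and an integer $j$. Form the tree of walks of length at most $j$ that start at $c$ and move between intersecting constraints. Each node carries a copy of the last constraint of its walk. It shares the copies of their common variables with its parent, and has new copies of the others. A copy of $x$ has as its domain the common unary projection on $x$.

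This tree instance is coherent. Condition 1 has just been noted. For condition 2, a surviving tuple of $\widehat P$ extends from any node to the whole tree, because the closure of $\widehat P$ is consistent. By Proposition 6.3 the instance has a solution.

By induction on $i$, the tuple of this solution at a node of depth at most $j-i$ remains after $i$ rounds of deleting all unsupported tuples. So the dual domain of $c$ is nonempty after $j$ rounds. Since $c$ and $j$ were arbitrary, AC does not fail. □

## 7. Related Work

Stergiou and Walsh (1999) and Bacchus et al. (2002) compared the strength of propagation in the binary encodings. The algorithms of Samaras and Stergiou (2005) and of Lecoutre, Paparrizou, and Stergiou (2013) operate on explicit tables. Bessiere et al. (2007) studied the complexity of generalized arc consistency for intensional constraints.

Kolaitis and Panttaja (2003) proved that the strong $k$-consistency test is EXPTIME-complete when $k$ is part of the input, and Berkholz (2013) obtained unconditional lower bounds for fixed $k$. These results do not classify constraint languages.

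Proposition 3.1 is a direct application of the compact representations of Bulatov and Dalmau (2006) and Idziak et al. (2010). The switch in Proposition 3.2 adapts the pentagons that Bova, Chen, and Valeriote (2013) used to prove coNP-hardness of comparing pp-formulas. Our reduction adds recursion through the dual graph, with doubled calls to stop deletions from travelling backwards.

Stable subalgebras are a variant of Zhuk's (2024) chains of strong and linear subuniverses, and the name comes from Brady (2022). Propositions 5.1–5.3 are versions of Zhuk's propagation and intersection results, and Proposition 5.5 is related to his parallelogram property. We included proofs because our definitions differ. The use of an auxiliary instance whose solutions are consistent maps is due to Maróti; see Bulatov (2016). Embeddings of constraints into Maltsev algebras were used by Lagerkvist and Wahlström (2020) for sparsification. Relaxations of ordinary instances are studied as universal CSP algorithms by, among others, Ó Conghaile (2022) and Zhuk (2026). An algorithm for ordinary instances does not by itself give Theorem 4.1, since the trees of Section 6.2 are exponentially large.

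## 8. Conclusion

For constraints written as conjunctions over a fixed finite language with equality, we have determined when the propagation of the dual and double encodings can be obtained in polynomial time. Surviving tuples can be recognized exactly when the language has an edge polymorphism. Failure can be recognized exactly when it has a WNU polymorphism. In the other cases, and for common global constraints, the exponential cost belongs to the propagation problem itself and no representation of the dual domains removes it.

The constants in $DualFailure$ grow very quickly with the language, and we make no claim about its practical speed. We have also not classified the intermediate problem of deciding whether a single value of an original variable survives in the double encoding.
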